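# On the Best Possible Gap Coefficients in Fixed-rank Matrix Optimization: Reparametrization versus Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a change of factorization can do the work of a preconditioner in fixed-rank matrix optimization. Luo, Li and Zhang showed that Hessian spectra under embedded and quotient geometries agree up to two gap coefficients. In their examples, these coefficients are constants only when the metric on the factors degenerates as the rank drops. We keep the metric nondegenerate and optimize over the factorization instead. We allow any finite number of parameters and any continuous tame (for example, semialgebraic) map that is $C^2$ over the fixed-rank manifold. For positive semidefinite (PSD) matrices of less than full rank, the smallest possible ratio of uniform gap coefficients is exactly $2$, attained by $X=(YY^\top)^{1/2}$. For general matrices of rank at least two and less than full rank, every such map has a sequence of points along which the Hessian condition number is at least of order $\kappa(X)^2$, and this exponent is sharp. The difference between the two cases is topological.

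## 1 Introduction

Fixed-rank matrix problems are usually solved by optimizing over factors. This involves two choices: a factorization and a metric on the factors. We study these choices for

$$\text{PSD case:}\quad \min_{X\in\mathbb R^{p\times p},\ X\succeq0,\ \operatorname{rank}X=r} f(X),\qquad 1\le r<p,\tag{1}$$

$$\text{general case:}\quad \min_{X\in\mathbb R^{p_1\times p_2},\ \operatorname{rank}X=r} f(X),\qquad 1\le r<\min\{p_1,p_2\},\tag{2}$$

where $f$ is twice continuously differentiable.

Luo, Li and Zhang [LLZ21] compared five factorizations with the embedded geometry. At a first-order stationary point (FOSP), each eigenvalue of the quotient Hessian lies between $\alpha$ and $\beta$ times the corresponding embedded eigenvalue. They call $\alpha,\beta$ the *gap coefficients*.

With the Euclidean metric, their coefficients are $2\sigma_r(X)$ and $4\sigma_1(X)$ for $X=YY^\top$. For $X=UY^\top$ with $U^\top U=I_r$, they are $\sigma_r^2(X)\wedge1$ and $\sigma_1^2(X)\vee1$. Thus the loss has order $\kappa$ in the first case and $\kappa^2$ in the second, where $\kappa=\sigma_1(X)/\sigma_r(X)$ and $\sigma_1(X)$ is of order one. Their Tables 4 and 5 also contain constant coefficients. Each of these uses a weight, such as $Y^\top Y$, that becomes singular when the rank drops. Such a weight is a preconditioner. This suggests the following question.

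> *If the metric stays nondegenerate and the factorization is arbitrary, what are the best possible gap coefficients?*

Our answer (Propositions 1–3 and Theorems 3 and 4) can be summarized as follows.

**Theorem 1 (Informal results).** *Consider all tame parametrizations of matrices of rank at most $r$ by Riemannian manifolds of any finite dimension. No differentiability is required where the rank drops.*

- *In the PSD case, gap coefficients that hold uniformly have ratio at least $2$. The map $Y\mapsto(YY^\top)^{1/2}$ attains $2$ with the Euclidean metric. If $r\ge2$ and $p-r\notin\{1,2,4,8\}$, the worst-case ratio is at least $2$ even when the coefficients may depend on the point.*
- *In the general case, $\alpha=O(\sigma_r^2(X))$ along some sequence of parameters converging to a point where the rank drops. For $r\ge2$, the ratio $\beta/\alpha$ is at least of order $\kappa^2$ along this sequence. The map $(U,Y)\mapsto UY^\top$ attains this order.*

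| Matrices | Parametrizations allowed | Best ratio | Attained by |
|---|---|---|---|
| PSD | tame and $C^2$ everywhere | order $\kappa$ | $YY^\top$ |
| PSD | tame | exactly $2$ | $(YY^\top)^{1/2}$ |
| General | tame, with or without smoothness at rank drops | order $\kappa^2$ | $UY^\top$ |

*Table 1: Optimal ratios of gap coefficients for $r\ge2$ and $\sigma_1(X)$ of order one. The second row is meant in the sense of Theorem 3.*

The proofs examine a small sphere of parameters around a point where the rank drops. A well-conditioned parametrization makes such a sphere fiber over the possible directions of the vanishing rank-one component. For PSD matrices, these directions are described by one unit vector, and a fibration exists. For general matrices, they are described by two independent unit vectors, and none exists.

### 1.1 Related Literature

First, many works fix the factorization and improve the metric [MAS12, TMC21, ZHVZ22]. On positive definite matrices, [LMJM26] proves a lower bound on conditioning within a two-parameter family of metrics. For the Euclidean factorization $LR^\top$, [CNAP26] computes Hessian spectra and shows that balanced minimizers are the best conditioned. Our lower bounds range over the factorization itself.

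Second, the upper bound $2$ has close precedents. Araki and Yamagami [AY81] proved that $Y\mapsto(YY^\top)^{1/2}$ is $\sqrt2$-Lipschitz. For positive definite matrices, the associated quotient metric is the Alpha-Procrustes metric with parameter one [Min19]. Zhou, Yano and Sugiyama [ZYS26, Theorem 6] proved that it has gap coefficients $1$ and $2$. Proposition 1 is the same calculation at rank $r<p$. Our contribution in the PSD case is that no other tame parametrization does better.

Third, Levin, Kileel and Boumal [LKB22] study arbitrary smooth parametrizations. They show that none preserves first-order stationarity for all objectives at rank-deficient matrices. A desingularization with compact fibers is studied in [KO16, RB24]. The obstruction in [LKB22] is qualitative and uses the differential at a rank-deficient point, which need not exist here. We are not aware of published work determining either the optimal exponent or the optimal constant.

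Finally, our tools are classical. Maps with uniform gap coefficients are closely related to Lipschitz quotients [BJL+99]. The slicing argument follows the wing-lemma technique of stratification theory [Loi98]. The restrictions on fibrations of spheres come from [Ser51, Bro63], and the last estimate in Theorem 3 is the length–area method for quasiconformal maps [Väi71].

### 1.2 Organization of the Paper

Section 2 defines parametrizations and their gap coefficients. Section 3 develops a general procedure for bounding them. Sections 4 and 5 apply it to (1) and (2), and Section 6 discusses what remains open. Background on definable sets and two auxiliary lemmas are in the appendices.

### 1.3 Notation and Preliminaries

Let $\mathcal M$ be the feasible set of (1) or (2), with the Frobenius metric. Let $d=\dim\mathcal M$, and let $\mathcal X$ be the closure of $\mathcal M$. We write $\sigma_i(X)$ for singular values in decreasing order, $\wedge$ and $\vee$ for minimum and maximum, and $S^n$ for the unit sphere in $\mathbb R^{n+1}$. Manifolds are second countable and have no boundary. A *closed* manifold is a compact one.

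For a linear map $A$ between Euclidean spaces, set

$$s_+(A)=\|A\|,\qquad s_-(A)=\min_{\|\eta\|=1}\|A^*\eta\|.$$

Then $s_-(A)>0$ exactly when $A$ is onto, and $s_-(AB)\ge s_-(A)s_-(B)$. The differential of a map into a manifold is always regarded as a map into its tangent space.

"Definable" refers to an o-minimal structure on the real field [vdDM96]. Semialgebraic maps are definable, as are maps built from them with $\exp$ and $\log$. Real-analytic maps are locally definable.

## 2 Parametrizations and Their Gap Coefficients

**Definition 1.** A *tame parametrization* of $\mathcal X$ is a continuous map $\varphi:\mathcal N\to\mathcal X$ from a finite-dimensional Riemannian manifold $(\mathcal N,g)$ such that, with $\mathcal N_r=\varphi^{-1}(\mathcal M)$:

- (i) $\varphi(\overline{\mathcal N_r})=\mathcal X$;
- (ii) $\varphi$ is $C^2$ on the open set $\mathcal N_r$;
- (iii) every point of $\mathcal N$ lies in a smooth chart in which $\varphi$ is definable.

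The metric $g$ is positive definite on all of $\mathcal N$, including where the rank drops. We assume no group invariance. The factorizations $YY^\top$, $LR^\top$ and $UY^\top$ are examples.

For $z\in\mathcal N_r$, define the *gap coefficients*

$$\alpha(z)=s_-(\mathrm D\varphi(z))^2,\qquad \beta(z)=s_+(\mathrm D\varphi(z))^2.$$

These are the extreme eigenvalues of $\mathrm D\varphi\,\mathrm D\varphi^*$ on $T_{\varphi(z)}\mathcal M$. We set $\beta/\alpha=\infty$ when $\alpha=0$.

**Lemma 1.** *Let $z\in\mathcal N_r$, $X=\varphi(z)$ and $h=f\circ\varphi$. If $X$ is a Riemannian FOSP of $f$ on $\mathcal M$, then*

$$\operatorname{Hess}h(z)[\theta,\theta]=\operatorname{Hess}f(X)[\mathrm D\varphi(z)\theta,\mathrm D\varphi(z)\theta].$$

*For $f=\frac12\|\cdot-X\|_F^2$, the largest and the $d$-th largest eigenvalues of $\operatorname{Hess}h(z)$ are $\beta(z)$ and $\alpha(z)$.*

**Proof of Lemma 1.** The point $z$ is stationary for $h$. Hence both sides equal $(h\circ c)''(0)$ for any smooth curve $c$ with $c(0)=z$ and $c'(0)=\theta$. For the stated $f$, the embedded Hessian is the identity, so $\operatorname{Hess}h(z)=\mathrm D\varphi^*\mathrm D\varphi$. ∎

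When $\alpha(z)>0$, Lemma 1 and [LLZ21, Theorem 2] give the sandwich inequalities on the horizontal space $(\ker\mathrm D\varphi(z))^\perp$. The second assertion shows that $\alpha(z),\beta(z)$ are the best coefficients valid for all $f$.

**Remark 1 (On Condition (i)).** Condition (i) is automatic if $\mathcal N$ is complete, $\mathcal N_r\ne\emptyset$ and $\inf\alpha>0$. Indeed, fix $z\in\mathcal N_r$. Any $X\in\mathcal X$ can be reached from $\varphi(z)$ by a piecewise smooth path of finite length $\ell$ that lies in $\mathcal M$, except perhaps at its endpoint. Its horizontal lift has length at most $\ell/\sqrt{\inf\alpha}$. By completeness and continuity, the lift extends to a preimage of $X$ in $\overline{\mathcal N_r}$.

## 3 A General Procedure for Bounding Gap Coefficients

In the PSD case, put $a=p-r$ and let $\mathcal K$ be the manifold of rank-one PSD matrices of order $a+1$. In the general case, put $a=p_1-r$ and $b=p_2-r$, and let $\mathcal K$ be the manifold of rank-one $(a+1)\times(b+1)$ matrices. In both cases $\mathcal K\cong(0,\infty)\times\mathcal B$, where $\mathcal B$ is the set of unit-norm elements:

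$$\mathcal B=\{uu^\top:u\in S^a\}\qquad\text{or}\qquad\mathcal B=\{uv^\top:u\in S^a,\ v\in S^b\}.$$

### 3.1 Outline of the Procedure

- **Step 1: Reduce to an isolated rank drop.** We restrict to a generic slice transverse to $\partial\mathcal N_r$ and take a Schur complement. This gives a map into $\mathcal K\cup\{0\}$ with an isolated zero. The discarded parameters improve $\sqrt\alpha$ by at most a factor close to one and an additive $O(\sigma_r)$.
- **Step 2: Obtain a fibration.** If the reduced map is a submersion, each small level set of its norm is a homotopy sphere that fibers over $\mathcal B$.
- **Step 3: Use the geometry of $\mathcal B$.** In the PSD case, such a fibration forces a stretching factor of $\sqrt2$. In the general case, it cannot exist.

**Example 1.** For $\varphi(x,y)=xy^\top$ near $(0,y_0)$ with $y_0\ne0$, the slice is $x\mapsto xy_0^\top$. It moves only the left singular vector. The right singular vector is moved by $y$, which changes $X$ at a rate of order $\sigma_1(X)$. In contrast, $y\mapsto yy^\top/\|y\|$ has an isolated zero, and each sphere around that zero covers $\mathcal B$ twice.

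### 3.2 Reduction to an Isolated Rank Drop

**Theorem 2 (Reduction to a Slice).** *Let $\varphi$ be a tame parametrization and let $\delta>0$. There are a closed ball $W\subset\mathbb R^k$ centered at $0$, with $k\ge1$, continuous maps $\iota:W\to\mathcal N$ and $\psi:W\to\mathcal K\cup\{0\}$, and a constant $C>0$ with the following properties.*

*The matrix $\varphi(\iota(0))$ has rank $r-1$, and $\psi(0)=0$. On $W\setminus\{0\}$, the map $\iota$ takes values in $\mathcal N_r$, and $\psi$ is a $C^2$ map into $\mathcal K$. For $w\ne0$, write $z=\iota(w)$, $\rho(w)=\|\psi(w)\|_F$ and $s_\pm(w)=s_\pm(\mathrm D\psi(w))$. Then*

$$\rho(w)\le2\sigma_r(\varphi(z)),\tag{3}$$

$$s_+(w)\le(1+\delta)\sqrt{\beta(z)},\qquad \sqrt{\alpha(z)}\le(1+\delta)s_-(w)+C\rho(w),\tag{4}$$

$$\beta(z)\ge1/C\quad\text{if }r\ge2.\tag{5}$$

**Proof of Theorem 2.** We first choose coordinates, then reduce to rank one, and finally choose the slice.

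**Step 1.** Let $E=\{z\in\overline{\mathcal N_r}:\operatorname{rank}\varphi(z)=r-1\}$. This set is relatively open in $\partial\mathcal N_r$. By (i), its image contains every matrix of rank $r-1$ in $\mathcal X$.

Cover $\mathcal N$ by countably many charts as in (iii), and work in one that meets $E$. If $r\ge2$, then $\varphi(E)$ is uncountable, so we can choose the chart so that $\varphi$ takes infinitely many values on its part of $E$. Stratify that part of $E$ as in Appendix A.

If $r=1$, let $\Gamma$ be a stratum of maximal dimension. If $r\ge2$, let $\Gamma$ have maximal dimension among the strata on which $\varphi$ is nonconstant.

We claim that $\Gamma$ meets the closure of no other stratum $\Gamma'$. Otherwise $\Gamma\subset\overline{\Gamma'}$ and $\dim\Gamma'>\dim\Gamma$. This is impossible for $r=1$. For $r\ge2$, it forces $\varphi$ to be constant on $\Gamma'$, and hence on $\Gamma$ by continuity, which is also impossible. Thus $\Gamma$ is open in $\partial\mathcal N_r$.

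Choose $z_0\in\Gamma$, with $\mathrm D(\varphi|_\Gamma)(z_0)\ne0$ if $r\ge2$. After an affine change of coordinates, $z_0=0$, the metric $g_{z_0}$ is Euclidean, and $\Gamma$ is locally a graph over its tangent space $\mathbb R^m\times\{0\}$. Subtracting the graph function gives definable $C^2$ coordinates $(y,w)\in\mathbb R^m\times\mathbb R^k$. In these coordinates $g_{z_0}$ is still Euclidean and $\partial\mathcal N_r=\{w=0\}$ locally. The boundary of an open set has empty interior, so $k\ge1$.

Restrict to a small product $\mathcal V\times W$ of an open ball and a closed ball. We may assume that the $g$-norm and the Euclidean norm agree within a factor $1+\delta$ there. If $r\ge2$, we may also assume $\mathrm D_y\varphi(y,0)\ne0$ on $\mathcal V$.

The part of $\mathcal N_r$ in $\mathcal V\times(W\setminus\{0\})$ is nonempty, open and closed. If $k\ge2$, it is therefore the whole set. If $k=1$, we may assume that it contains $\{w>0\}$, and we replace $\varphi(y,w)$ by $\varphi(y,|w|)$. This preserves the singular values of the differential. In all cases, $\varphi(y,w)$ now has rank $r$ exactly when $w\ne0$.

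**Step 2.** Choose orthonormal bases in which $\varphi(z_0)=\operatorname{diag}(\Sigma_0,0)$, with $\Sigma_0$ invertible of order $r-1$. In the PSD case, use the same basis on both sides. For $X$ near $\varphi(z_0)$, set $\operatorname{Sch}(X)=X_{22}-X_{21}X_{11}^{-1}X_{12}$. For $r=1$, this means $\operatorname{Sch}(X)=X$. We have

$$X=\begin{bmatrix}I&0\\X_{21}X_{11}^{-1}&I\end{bmatrix}\begin{bmatrix}X_{11}&0\\0&\operatorname{Sch}(X)\end{bmatrix}\begin{bmatrix}I&X_{11}^{-1}X_{12}\\0&I\end{bmatrix}.$$

The outer factors are close to the identity. Hence, near $\varphi(z_0)$, the map $\operatorname{Sch}$ sends $\mathcal M$ into $\mathcal K$, vanishes on $\mathcal X\setminus\mathcal M$, and satisfies $\|\operatorname{Sch}(X)\|_F\le2\sigma_r(X)$ on $\mathcal X$.

Its ambient differential at $\varphi(z_0)$ extracts the lower right block. So its differential $T_X\mathcal M\to T_{\operatorname{Sch}(X)}\mathcal K$ has $s_+\le1+\delta$ nearby. That differential also has the isometric right inverse $\eta\mapsto\operatorname{diag}(0,\eta)$, so $s_-\ge1$. With $\Psi=\operatorname{Sch}\circ\varphi$, we obtain, after shrinking the product,

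$$s_+(\mathrm D\Psi)\le(1+\delta)^2\sqrt\beta,\qquad \sqrt\alpha\le(1+\delta)s_-(\mathrm D\Psi).\tag{6}$$

Here and in Step 3, differentials are measured in the Euclidean coordinates.

**Step 3.** If $m=0$, then $r=1$, and (6) completes the proof after renaming $\delta$. Suppose $m\ge1$, and put

$$\Lambda(y,\epsilon)=\{w\in W:\|\Psi(y,w)\|_F=\epsilon\}.$$

After shrinking $\mathcal V$, these compact sets are nonempty for all $y\in\mathcal V$ and all $\epsilon$ in a fixed interval $(0,\epsilon_0)$. For each $y$, they shrink to $\{0\}$ as $\epsilon\to0$.

The function

$$e=s_-(\mathrm D\Psi)-(1+\delta)s_-(\mathrm D_w\Psi)$$

is continuous and definable on $\{w\ne0\}$. By definable choice, select a maximizer $w_1(y,\epsilon)$ of $e$ on $\Lambda(y,\epsilon)$. Also select a minimizer $w_2(y,\epsilon)$ of $\|\mathrm D\varphi\|$ on that set. Apply Lemma 4 in Appendix B to the bounded definable map

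$$(y,\epsilon)\mapsto\big(w_1,\ w_2,\ \Psi(y,w_1)/\epsilon,\ \varphi(y,w_2)\big).$$

Its first, second and fourth components tend to $0$, $0$ and $\varphi(y,0)$. We obtain a point $y_0$ such that $J_i=\mathrm D_yw_i(y_0,\epsilon)\to0$ as $\epsilon\to0$. By the chain rule, we also have, for small $\epsilon$,

$$\|\mathrm D_y\Psi+\mathrm D_w\Psi\,J_1\|\le C\epsilon\quad\text{at }(y_0,w_1),\tag{7}$$

$$\mathrm D_y\varphi+\mathrm D_w\varphi\,J_2\to\mathrm D_y\varphi(y_0,0)\quad\text{at }(y_0,w_2).\tag{8}$$

At $(y_0,w_1)$, let $\eta$ be a unit vector attaining $s_-(\mathrm D_w\Psi)$. By (7),

$$s_-(\mathrm D\Psi)\le\|\mathrm D_w\Psi^*\eta\|+\|\mathrm D_y\Psi^*\eta\|\le(1+\|J_1\|)s_-(\mathrm D_w\Psi)+C\epsilon.$$

For small $\epsilon$, this gives $e\le C\epsilon$ at the maximizer, and therefore on all of $\Lambda(y_0,\epsilon)$. If $r\ge2$, then (8) gives $\|\mathrm D\varphi\|\ge\frac12\|\mathrm D_y\varphi(y_0,0)\|>0$ at the minimizer, and therefore on all of $\Lambda(y_0,\epsilon)$.

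Set $\psi=\Psi(y_0,\cdot)$ and $\iota(w)=(y_0,w)$, with $|w|$ in place of $w$ if $k=1$. Shrink $W$ so that only these small values of $\epsilon$ occur. Together with (6), this proves (3)–(5) after renaming $\delta$ and $C$. ∎

### 3.3 Level Sets of the Reduced Map

For $\psi$ as in Theorem 2, write $\omega=\psi/\rho$ and set

$$\epsilon_0=\min_{\partial W}\rho,\qquad \mathcal U=\{0<\rho<\epsilon_0\},\qquad \Lambda_\epsilon=\{\rho=\epsilon\},\qquad \mathcal S_t=\{\|w\|=t\}.$$

**Lemma 2.** *Suppose $s_->0$ on $W\setminus\{0\}$. Then $k\ge\dim\mathcal K\ge2$, and the following hold for $0<\epsilon<\epsilon_0$ and all small $t>0$.*

- *(a) $\Lambda_\epsilon$ is a closed manifold of dimension $k-1$, and $\omega:\Lambda_\epsilon\to\mathcal B$ is a submersion.*
- *(b) The inclusions of $\Lambda_\epsilon$ and $\mathcal S_t$ into $\mathcal U$ are homotopy equivalences.*
- *(c) If $s_-\ge s>0$ on $W\setminus\{0\}$, then $\rho(w)\ge s\|w\|$ on $\mathcal U$.*

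**Proof of Lemma 2.** The map $(\rho,\omega)$ is a submersion into $(0,\infty)\times\mathcal B$, and $\rho:\mathcal U\to(0,\epsilon_0)$ is proper. This gives the dimension bound and (a).

The flow of $\nabla\rho/\|\nabla\rho\|^2$ identifies $\mathcal U$ with $\Lambda_\epsilon\times(0,\epsilon_0)$. Hence the inclusions of $\Lambda_\epsilon$ and of $\mathcal U_\epsilon=\{0<\rho<\epsilon\}$ into $\mathcal U$ are homotopy equivalences. Let $P_t=\{0<\|w\|\le t\}$. Since $\rho$ vanishes only at $0$, for small $t$ we can choose $\epsilon'$ and $t'$ with

$$P_{t'}\subset\mathcal U_{\epsilon'}\subset P_t\subset\mathcal U.$$

Both composites of two consecutive inclusions are homotopy equivalences. The middle inclusion thus has a left and a right homotopy inverse, so all three are homotopy equivalences. Since $P_t$ deformation retracts onto $\mathcal S_t$, (b) follows.

Finally, $\nabla\rho=\mathrm D\psi^*\omega$, and $\omega$ is a unit tangent vector to $\mathcal K$ at $\psi$. Under the hypothesis of (c), this gives $\|\nabla\rho\|\ge s$. The backward flow line from $w$ tends to $0$ and has length at most $\rho(w)/s$. This proves (c). ∎

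We also need the following classical fact.

**Lemma 3.** *A $C^2$ submersion from a nonempty closed manifold $F$ to $S^n$, $n\ge1$, is not null-homotopic.*

**Proof of Lemma 3.** For $n=1$, a null-homotopic map lifts to a real function on $F$. That function has a critical point at its maximum.

For $n\ge2$, Ehresmann's theorem makes the submersion a fiber bundle whose fiber is a closed manifold. This fiber is homotopy equivalent to the homotopy fiber, whose homotopy type depends only on the homotopy class of the map [Hat02, Section 4.3]. For a constant map, the homotopy fiber is $F\times\Omega S^n$, where $\Omega S^n$ is the loop space. But $H_j(\Omega S^n;\mathbb Z)=\mathbb Z$ for every nonnegative multiple $j$ of $n-1$ [Ser51]. A finite-dimensional manifold cannot have homology in arbitrarily high degrees. ∎

## 4 Optimal Gap Coefficients in Fixed-rank PSD Matrix Optimization

We first compute the coefficients of two Euclidean parametrizations.

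**Proposition 1 (Gap Coefficients of Two PSD Parametrizations).** *Both maps below are tame parametrizations on $\mathbb R^{p\times r}$. At every $Y$ of full column rank:*

- *for $X=YY^\top$, we have $\alpha=2\sigma_r(X)$ and $\beta=4\sigma_1(X)$;*
- *for $X=(YY^\top)^{1/2}$, we have $\alpha=1$ and $\beta=2$.*

**Proof of Proposition 1.** Both maps are continuous, semialgebraic and onto $\mathcal X$. They are analytic on the dense set of full-rank $Y$, where the second equals $Y(Y^\top Y)^{-1/2}Y^\top$.

Let $X$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_r>0=\lambda_{r+1}=\dots=\lambda_p$ and orthonormal eigenvectors $u_i$. The matrices $E_{ij}=u_iu_j^\top+u_ju_i^\top$, with $i\le j$ and $i\le r$, form an orthogonal basis of $T_X\mathcal M$. The map $\mathcal P[\theta]=Y\theta^\top+\theta Y^\top$ takes values in this space, and

$$\mathcal P\mathcal P^*[\xi]=2(YY^\top\xi+\xi YY^\top).$$

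For the first parametrization, $\mathrm D\varphi=\mathcal P$, so the eigenvalues of $\mathrm D\varphi\,\mathrm D\varphi^*$ are $2(\lambda_i+\lambda_j)$.

For the second, differentiating $X^2=YY^\top$ gives $\mathrm D\varphi=\mathcal A^{-1}\mathcal P$, where $\mathcal A[\xi]=X\xi+\xi X$ on $T_X\mathcal M$. The eigenvalue of $\mathrm D\varphi\,\mathrm D\varphi^*$ on $E_{ij}$ is therefore

$$\frac{2(\lambda_i^2+\lambda_j^2)}{(\lambda_i+\lambda_j)^2}=1+\left(\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\right)^2\in[1,2].$$

It equals $1$ for $i=j$ and $2$ for $j>r$. ∎

Our first main result shows that the ratio $2$ cannot be improved.

**Theorem 3 (Optimality of the Ratio 2).** *Let $\varphi$ be a tame parametrization in the PSD case.*

- *(a) If $0<\alpha_0\le\alpha(z)\le\beta(z)\le\beta_0$ for all $z\in\mathcal N_r$, then $\beta_0\ge2\alpha_0$.*
- *(b) If $r\ge2$ and $p-r\notin\{1,2,4,8\}$, then $\sup_{z\in\mathcal N_r}\beta(z)/\alpha(z)\ge2$.*

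**Proof of Theorem 3.** Both parts use the fact that $u\mapsto uu^\top$ is a double covering $S^a\to\mathcal B$ that multiplies lengths by $\sqrt2$.

**(Part (a)).** Suppose $\beta_0<2\alpha_0$. Apply Theorem 2 with $\delta$ small, and then shrink $W$ to make $C\rho$ small. By (4), there are constants $s,\bar s$ with

$$0<s\le s_-\le s_+\le\bar s<\sqrt2\,s\quad\text{on }W\setminus\{0\}.$$

Lemma 2(c) and integration along rays give $s\|w\|\le\rho(w)\le\bar s\|w\|$ on $\mathcal U$. The two terms of $\mathrm D\psi=\omega\,\mathrm D\rho+\rho\,\mathrm D\omega$ have orthogonal ranges. Hence

$$\|\mathrm D\omega\|\le\frac{\bar s}{st}<\frac{\sqrt2}{t}\quad\text{on }\mathcal S_t.\tag{9}$$

Suppose first that $k\ge3$. Then $\mathcal U$ is simply connected, so $\omega=uu^\top$ for a $C^2$ map $u:\mathcal U\to S^a$. Its restriction to $\Lambda_\epsilon$ is a submersion, and is not null-homotopic by Lemma 3. By Lemma 2(b), its restriction to $\mathcal S_t$ is not null-homotopic either.

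However, $\mathcal S_t$ has intrinsic diameter $\pi t$, and (9) gives $\|\mathrm Du\|<1/t$ on it. The image $u(\mathcal S_t)$ therefore has diameter less than $\pi$. It omits a point of $S^a$, so this restriction is null-homotopic, a contradiction.

Now suppose $k=2$. Then $a=1$, and $\mathcal B$ is a circle of length $\sqrt2\pi$. By Lemma 2, $\Lambda_\epsilon$ is a simple closed curve winding once around $0$, and $\omega:\Lambda_\epsilon\to\mathcal B$ is a covering with $n\ge1$ sheets. The loop $\omega|_{\mathcal S_t}$ has degree $\pm n$. By (9), its length is less than $2\sqrt2\pi$, so $n=1$.

Thus $\psi$ maps $\Lambda_\epsilon$ bijectively onto a circle of length $\sqrt2\pi\epsilon$. The curve $\Lambda_\epsilon$ stays at distance at least $\epsilon/\bar s$ from $0$, so its length is at least $2\pi\epsilon/\bar s$. Since $k=\dim\mathcal K$, the differential $\mathrm D\psi$ stretches every vector by at least $s$. We get $\sqrt2\pi\epsilon\ge2\pi\epsilon s/\bar s$, contradicting $\bar s<\sqrt2s$.

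**(Part (b)).** Suppose the supremum is less than $2$. Apply Theorem 2 with $\delta$ small. By (5), $\alpha\ge1/(2C)$ on the slice, so we can shrink $W$ until $C\rho\le\delta\sqrt\alpha$. Then (4) gives constants $s>0$ and $K<\sqrt2$ with

$$s_-\ge s,\qquad s_+\le Ks_-\quad\text{on }W\setminus\{0\}.\tag{10}$$

Since $k\ge a+1\ge4$, we can again write $\omega=uu^\top$. Each $u:\Lambda_\epsilon\to S^a$ is a fiber bundle. Its fiber $F$ is connected, because $\Lambda_\epsilon$ is connected and $S^a$ is simply connected.

Suppose $k-1>a$. The exact homotopy sequence gives $\pi_j(F)\cong\pi_{j+1}(S^a)$ for $1\le j\le a-1$. The first nonzero homotopy group of $F$ is then in degree $a-1$. Browder's theorem (Lemma 5) forces $a\in\{2,4,8\}$, which is excluded.

Hence $k=a+1$. Each $u:\Lambda_\epsilon\to S^a$ is now a connected covering, and so a diffeomorphism. Therefore $(\rho,u):\mathcal U\to(0,\epsilon_0)\times S^a$ is a diffeomorphism. Give its target the metric $d\rho^2+2\rho^2du^2$ pulled back from $\mathcal K$, and let $\chi$ be its inverse. By (10),

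$$\|\mathrm D\chi\|^{a+1}\le K^a|\det\mathrm D\chi|.\tag{11}$$

Fix $\epsilon_1\in(0,\epsilon_0)$ and let $t_1=\min_{\Lambda_{\epsilon_1}}\|w\|>0$. For small $\epsilon$, let $q(w)=1/\|w\|$ on the annulus $\epsilon/s\le\|w\|\le t_1$, and let $q=0$ elsewhere. With $T=\log(st_1/\epsilon)$, we have $\int q^{a+1}dw=|S^a|T$.

By Lemma 2(c), each curve $\rho\mapsto\chi(\rho,u)$, $\epsilon\le\rho\le\epsilon_1$, crosses this annulus. Hölder's inequality gives

$$T^{a+1}\le\left(\int_\epsilon^{\epsilon_1}q(\chi)\|\mathrm D\chi\|\,d\rho\right)^{a+1}\le\left(\log\frac{\epsilon_1}{\epsilon}\right)^a\int_\epsilon^{\epsilon_1}q(\chi)^{a+1}\|\mathrm D\chi\|^{a+1}\rho^a\,d\rho.$$

Integrate over $u\in S^a$. The volume element of the target is $2^{a/2}\rho^a\,d\rho\,du$, so (11) and a change of variables yield

$$2^{a/2}|S^a|T^{a+1}\le K^a\left(\log\frac{\epsilon_1}{\epsilon}\right)^a|S^a|T.$$

Letting $\epsilon\to0$ gives $K\ge\sqrt2$, a contradiction. ∎

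**Remark 2 (Rank One).** Part (b) requires $r\ge2$. The tame parametrization $y\mapsto\|y\|^{\sqrt2-2}yy^\top$ stretches both radial and tangential vectors by $\sqrt2\|y\|^{\sqrt2-1}$. It has $\beta/\alpha=1$ at every $y\ne0$, but it has no uniform gap coefficients.

The square-root parametrization is not differentiable where the rank drops. The next result shows that some loss of smoothness is necessary to improve on the order achieved by $YY^\top$.

**Proposition 2 (Smooth PSD Parametrizations).** *Suppose a tame parametrization in the PSD case is $C^2$ on all of $\mathcal N$. Then $\alpha(z)=O(\sigma_r(\varphi(z)))$ locally uniformly on $\mathcal N$, for $z\in\mathcal N_r$. If $r\ge2$, there are $c>0$ and a convergent sequence of parameters along which $\kappa\to\infty$ and $\beta/\alpha\ge c\kappa$.*

**Proof of Proposition 2.** We use Glaeser's argument [Gla63] in a coordinate ball. Let $z\in\mathcal N_r$ lie in the concentric ball of half the radius. Let $v$ be a unit eigenvector of $\varphi(z)$ for its smallest positive eigenvalue, and set $q(z')=v^\top\varphi(z')v\ge0$.

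Choose $M$, independently of $z$ and $v$, so large that $\|\nabla^2q\|\le M$ on the ball and $z-\nabla q(z)/M$ lies in the ball. Taylor's theorem gives

$$0\le q\big(z-\nabla q(z)/M\big)\le\sigma_r(\varphi(z))-\frac{\|\nabla q(z)\|^2}{2M}.$$

Now $\nabla q(z)=\mathrm D\varphi(z)^*[vv^\top]$, and $vv^\top$ is a unit tangent vector. Since $g$ is locally comparable to the coordinate metric, the first claim follows. The second follows from (5) by letting $w\to0$ on the slice. ∎

## 5 Optimal Gap Coefficients in Fixed-rank General Matrix Optimization

We begin with the subspace-projection factorization. The following bounds are the counterpart of [LLZ21, Table 5] for the orthogonal horizontal space.

**Proposition 3 (Gap Coefficients of the Subspace-projection Factorization).** *Let $\varphi(U,Y)=UY^\top$, where $U\in\mathbb R^{p_1\times r}$ has orthonormal columns and $Y\in\mathbb R^{p_2\times r}$. With the induced Euclidean metric, this is a tame parametrization. At every point with $X=UY^\top\in\mathcal M$,*

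$$\alpha\ge\sigma_r^2(X)\wedge1,\qquad \beta\le1+\sigma_1^2(X).$$

*In particular, $\beta/\alpha\le2\kappa^2$ when $\sigma_1(X)=1$.*

**Proof of Proposition 3.** The map is polynomial and onto, and full-rank $Y$ are dense. For $\xi\in T_X\mathcal M$,

$$\|\mathrm D\varphi^*\xi\|^2=\|(I-UU^\top)\xi Y\|_F^2+\|\operatorname{Skew}(U^\top\xi Y)\|_F^2+\|U^\top\xi\|_F^2,$$

where $\operatorname{Skew}(A)=(A-A^\top)/2$. The singular values of $Y$ are the nonzero singular values of $X$, which gives the upper bound. The rows of $(I-UU^\top)\xi$ lie in the column space of $Y$. So the first term is at least $\sigma_r^2(X)\|(I-UU^\top)\xi\|_F^2$, which gives the lower bound. ∎

Our second main result shows that neither extra parameters nor nonsmoothness at rank drops can improve this exponent.

**Theorem 4 (Optimality of the Exponent 2).** *Let $\varphi$ be a tame parametrization in the general case. There are $C_1>0$ and points $z_j\in\mathcal N_r$, converging to a point whose image has rank $r-1$, such that $X_j=\varphi(z_j)$ satisfies*

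$$\alpha(z_j)\le C_1\sigma_r^2(X_j).$$

*If $r\ge2$, there is also $c>0$ such that*

$$\frac{\beta(z_j)}{\alpha(z_j)}\ge c\,\kappa(X_j)^2\longrightarrow\infty.$$

**Proof of Theorem 4.** Apply Theorem 2 with $\delta=1$. We claim that $s_-(w_j)=0$ for some sequence of nonzero $w_j\to0$. Both conclusions then follow from (3)–(5) with $z_j=\iota(w_j)$, since $\sigma_r(X_j)\to0$ and, for $r\ge2$, $\sigma_1(X_j)$ has a positive limit.

Suppose the claim fails. After shrinking $W$, Lemma 2 applies. The level set $\Lambda=\Lambda_\epsilon$ is homotopy equivalent to $S^{k-1}$, where $k-1\ge a+b\ge2$. It is therefore simply connected. So $\omega:\Lambda\to\mathcal B$ lifts through the double covering $(u,v)\mapsto uv^\top$ to a submersion

$$(u,v):\Lambda\to S^a\times S^b.$$

Fix $u_0\in u(\Lambda)$ and let $F=u^{-1}(u_0)$. This is a nonempty closed manifold of dimension $k-1-a$. Its tangent spaces are the kernels of $\mathrm Du$. Since $(\mathrm Du,\mathrm Dv)$ is onto, $v|_F:F\to S^b$ is a submersion.

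On the other hand, $a\ge1$ gives $\dim F<k-1$. Every map from $F$ to a space homotopy equivalent to $S^{k-1}$ is therefore null-homotopic. In particular, the inclusion $F\to\Lambda$ is null-homotopic. The map $v|_F$ factors through this inclusion, so it is null-homotopic too. Since $b\ge1$, this contradicts Lemma 3. ∎

**Corollary 1 (Degenerate Metrics Are Necessary).** *In the setting of Theorem 4, let $g'$ be any metric on $\mathcal N_r$ whose lower gap coefficient is bounded below by a positive constant. Then the smallest eigenvalue of $g'$ relative to $g$ is $O(\sigma_r^2(X_j))$ at $z_j$.*

**Proof of Corollary 1.** If that eigenvalue is $\mu(z)$, then $g'\ge\mu(z)g$ at $z$. Comparing dual norms shows that the lower gap coefficient for $g'$ is at most $\alpha(z)/\mu(z)$. Now apply Theorem 4. ∎

The weight $Y^\top Y$ that [LLZ21] places on $U$ in $X=UY^\top$ has smallest eigenvalue exactly $\sigma_r^2(X)$. Corollary 1 shows that this rate of degeneration is forced, whatever tame factorization is used.

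**Remark 3 (Algorithmic Implication).** Let $\mathcal N=\mathbb R^N$, $r\ge2$ and $f=\frac12\|\cdot-X_j\|_F^2$. By Lemma 1, gradient descent with step size $\eta$, linearized at $z_j$, has the eigenvalues $1-\eta\alpha(z_j)$ and $1-\eta\beta(z_j)$. For every $\eta$, one of these has modulus at least

$$\frac{\beta-\alpha}{\beta+\alpha}\ge1-\frac{2}{c\,\kappa(X_j)^2}.$$

For the same loss in the PSD case, the square-root parametrization with $\eta=2/3$ has linearized contraction factor $1/3$ on the horizontal space, for every target of rank $r$.

**Remark 4 (Effect of the Representative).** If $\varphi|_{\mathcal N_r}$ is a Riemannian submersion for some metric on $\mathcal M$, then $\alpha$ and $\beta$ depend only on $X$. In that case, Theorem 4 applies to every representative of $X_j$.

Without this invariance, special representatives can be much better, so the theorem does not say that every trajectory is slow. For example, set $\varphi(L,R)=U\Sigma^{1/2}V^\top$, where $LR^\top=U\Sigma V^\top$ is a singular value decomposition. Consider a balanced pair, meaning $L^\top L=R^\top R$, and let $\lambda_i=\sigma_i(L)$. Differentiating the decomposition shows that $\mathrm D\varphi\,\mathrm D\varphi^*$ has eigenvalues

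$$1,\qquad t_{ij}=\frac{\lambda_i^2+\lambda_j^2}{(\lambda_i+\lambda_j)^2}\quad(i\le j),\qquad t_{ij}^{-1}\quad(i<j).$$

All of these lie in $[1/2,2]$. This is consistent with Theorem 4, because the balanced pairs form a singular set where the rank drops.

## 6 Conclusion and Discussions

We have determined how far a tame reparametrization can replace a preconditioner. For PSD matrices, it can remove the dependence on $\kappa$, and the smallest remaining uniform ratio is exactly $2$. For general matrices, the worst-case order $\kappa^2$ of the standard factorization cannot be improved.

Several questions remain. First, Theorem 3 does not cover $r=p$, where $\mathcal B$ is a point. Second, we do not know whether its pointwise assertion holds for $p-r\in\{1,2,4,8\}$. For the last three values, the Hopf fibrations prevent our reduction to equal dimensions. Third, the constants in Theorem 4 depend on the parametrization, and effective bounds in terms of its algebraic complexity would be useful. Finally, our proofs use both tameness and differentiability over the fixed-rank manifold. They leave open what happens when either assumption is dropped.

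## Appendix A: Additional Preliminaries on Definable Sets

We use the following standard facts [vdDM96, Section 4].

- **Definable operations.** Closures, derivatives, pointwise limits, and extrema over definable families are definable.
- **Monotonicity.** A definable real function on $(0,\epsilon_0)$ has a limit in $[-\infty,\infty]$ at $0$.
- **Choice.** A definable family of nonempty sets has a definable selection.
- **Dimension.** A definable subset of $\mathbb R^m$ with empty interior has dimension less than $m$ and is nowhere dense. For nonempty definable $A$, we have $\dim(\overline A\setminus A)<\dim A$.
- **Stratification.** The domain of a definable map has a finite partition into connected definable $C^2$ submanifolds, on each of which the map is $C^2$. It can be chosen so that a stratum meeting the closure of another lies in that closure and has smaller dimension.

## Appendix B: Additional Lemmas

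The first lemma is a standard ingredient of wing-lemma arguments; see [Loi98]. We include a proof.

**Lemma 4.** *Let $\mathcal V\subset\mathbb R^m$ be an open ball, and let $G:\mathcal V\times(0,\epsilon_0)\to\mathbb R^n$ be bounded and definable. Put $G_0(y)=\lim_{\epsilon\to0}G(y,\epsilon)$. There is $y_0\in\mathcal V$ such that $G_0$ is $C^1$ near $y_0$, $G$ is $C^1$ near $(y_0,\epsilon)$ for all small $\epsilon$, and*

$$\mathrm D_yG(y_0,\epsilon)\to\mathrm DG_0(y_0)\quad\text{as }\epsilon\to0.$$

**Proof of Lemma 4.** The set $A$ of points near which $G$ is not $C^1$ has dimension at most $m$. So $\overline A\setminus A$ has dimension less than $m$, and $\overline A$ does not contain $\mathcal V\times\{0\}$. After passing to a smaller ball and a smaller $\epsilon_0$, we may assume that $G$ and $G_0$ are both $C^1$.

Fix a component $G^l$, a coordinate $y_i$, and rational numbers $c$ and $\tau\in(0,\epsilon_0)$. Consider the definable set

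$$\{y:\ \partial_iG_0^l(y)<c\le\partial_iG^l(y,\epsilon)\text{ for all }0<\epsilon<\tau\}.$$

It has empty interior. Indeed, on a ball contained in it, integrating along $y_i$ and letting $\epsilon\to0$ would give $\partial_iG_0^l\ge c$. Hence it is nowhere dense. The same holds with both inequalities reversed.

By Baire's theorem, some $y_0$ avoids all these countably many sets. Each limit $\lim_{\epsilon\to0}\partial_iG^l(y_0,\epsilon)$ exists in $[-\infty,\infty]$ by monotonicity. No rational number lies strictly between it and $\partial_iG_0^l(y_0)$, so the two are equal. ∎

**Lemma 5 (Fibrations of Spheres [Bro63]).** *Suppose a closed manifold homotopy equivalent to a sphere is the total space of a fiber bundle. Suppose the base and the fiber are connected closed manifolds of positive dimension. Then the fiber is homotopy equivalent to $S^1$, $S^3$ or $S^7$.*

Lemma 5 is used only in Theorem 3(b).
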